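# Cliques and Percolation Set the Small-Noise Limit of Linear Consensus over Stochastic Uncertain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Chen gave sufficient conditions for mean square consensus of identical single-input discrete-time agents whose links carry independent multiplicative noises. These conditions bound the Mahler measure $M(A)$ of the agents in terms of the noise variances and the extreme Laplacian eigenvalues. We ask how far the bound can be raised when each agent may apply any causal linear law, with memory and time-varying gains, to the signals it receives. Let $\mu^*$ be the best bound on $M(A)^2$ that is valid for all stabilizable agents. For a fixed connected undirected graph with equal variances $\sigma^2$, we prove that $\sigma^2\mu^*$ converges as $\sigma\to0$. We give the limit exactly, in terms of cliques and bootstrap percolation, and show that constant link weights attain it. The limit is not determined by the extreme Laplacian eigenvalues and the connectivity, and it is NP-hard to approximate. For leader-follower digraphs with arbitrary positive variances, we determine $\mu^*$ to within an additive term of at most twice the maximum in-degree.

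**Keywords:** Consensus, multiplicative noise, fundamental limitation, Mahler measure, bootstrap percolation.

## 1 Introduction

Unstable agents can agree only if their network removes disagreement faster than their dynamics amplify it. For single-input agents in discrete time, the usual measure of amplification is the Mahler measure $M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$. With ideal links and one common gain, it has to be compared with the eigenratio of the graph Laplacian [2]. With a single fading link, it has to be compared with the signal-to-noise ratio [3].

Li and Chen [1] combined the two effects. Suppose that each direction of each edge of a connected undirected graph carries an independent multiplicative noise of variance $\sigma^2$. They showed that a common gain achieves mean square consensus if, for some $\alpha>0$,

$$(\alpha\lambda_i-1)^2+2\alpha^2\sigma^2\lambda_i<M(A)^{-2},\qquad i=2,N, \tag{1}$$

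where $\lambda_2$ and $\lambda_N$ are the extreme nonzero Laplacian eigenvalues. They interpret (1) as a limitation imposed jointly by synchronizability, instability and noise, and they leave its conservatism open for $M(A)>1$.

In this paper we keep the agents and channels of [1], but let each agent process its received signals by an arbitrary causal linear law. We denote by $\mu^*$ the largest number such that $M(A)^2<\mu^*$ guarantees the existence of a consensus protocol of this kind. Thus $\mu^*$ marks how far a condition on the Mahler measure can be improved by link weights, filters and gain schedules.

Our main result concerns a fixed connected undirected graph $\mathcal G$ with equal variances. We prove that

$$\lim_{\sigma\to0}\sigma^2\mu^*=\kappa(\mathcal G):=\max_{Q}\ \min\Big\{\frac{|Q|^2}{2(|Q|-1)},\ b(Q)\Big\}. \tag{2}$$

Here $Q$ ranges over the cliques with at least two nodes. The number $b(Q)$ is the largest $b$ for which the other nodes can be added to $Q$ one at a time, each with at least $b$ neighbors already present.

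Formula (2) shows that (1) is asymptotically optimal on complete graphs up to the factor $N/(N-1)$. On every other graph, (1) is conservative by a factor of order $\sigma^{-2}$. The formula also shows that synchronizability does not govern the small-noise limit. A triangle-free graph has the same limit as a path, however well it expands. Graphs with equal $N$, $\lambda_2$, $\lambda_N$ and connectivity can have limits that differ by a factor exceeding $N/4$.

For leader-follower digraphs we obtain a bound at every noise level and for unequal variances:

$$1+\beta\le\mu^*\le1+\beta+2\bar d.$$

Here $\beta$ is a version of $b$ weighted by the signal-to-noise ratios, and $\bar d$ is the largest number of followers heard by one agent. The gap does not depend on the variances, and it depends on the graph only through $\bar d$. An additive term of order $\bar d$ cannot be avoided.

Among earlier works, [4,5] give consensus conditions for fading networks under a common static gain, and [8] treats integrators. For a common static gain, closed-form necessary and sufficient conditions are known when all links fade identically and the single-input agents have no stable modes [6], and when there are two first-order agents [7]. These results do not bound other protocols. The closest converse over all linear laws that we know is due to Ding, Peres, Ranade and Zhai [9, Theorem 3.2]. They prove that the threshold for one scalar plant and one link is $1+1/\sigma^2$, which is the one-follower case of our Theorem 2. The new difficulty in a network is that agents can signal to each other through their motion, and can change roles over time.

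Several of our ingredients are known. The growth process defining $b$ is bootstrap percolation [10]. It appears as strong robustness in resilient estimation, together with acyclic protocols [11], and as lateration in network localization [12]. Our gain is the Riccati gain used in [1,4]. The relation between estimation error and effective resistance is standard [13]. The main contributions here are the network converses and the sharp inequality for cliques in Lemma 5.

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 treats undirected and leader-follower graphs. Section 5 compares the results with the case of noisy input channels. Section 6 gives examples, and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notations

The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of a set $S$. We write $e_{ij}=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ and $w(S)=\mathbf 1_S^Tw$. Inequalities between symmetric matrices are in the semidefinite order. Spans, orthogonality and distances of random variables refer to $L^2$, with deterministic coefficients.

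### 2.2 Graphs and Percolation

The graph $\mathcal G$ has node set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. We put $a_{ij}=1$ if agent $i$ receives from agent $j\ne i$, and then call $j$ a neighbor of $i$. Otherwise $a_{ij}=0$. For $S\subseteq\mathcal V$, let

$$b(S)=\min_{S\subseteq U\subsetneq\mathcal V}\ \max_{i\notin U}\ \sum_{j\in U}a_{ij},\qquad b(\mathcal V)=\infty. \tag{3}$$

This agrees with the description in Section 1. If $b(S)\ge b$, the set $S$ can be grown to $\mathcal V$ by adding nodes with at least $b$ neighbors already present. Conversely, given such an ordering and a set $U$ as in (3), the first node outside $U$ has at least $b$ neighbors in $U$.

**Lemma 1.** *If $b(D)>r$ and $b(S)\le r$, then some node of $D\setminus S$ has at most $r$ neighbors in $S$.*

**Proof.** Choose a proper subset $U\supseteq S$ of $\mathcal V$ such that every node outside $U$ has at most $r$ neighbors in $U$. Since $b(D)>r$, the set $D$ is not contained in $U$. Any node of $D\setminus U$ has the required property. ∎

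For $q\ge2$ put

$$s_q=\frac{q^2}{2(q-1)}.$$

This sequence increases from $s_2=2$. For a connected undirected graph, $\kappa(\mathcal G)=\max_Q\min\{s_{|Q|},b(Q)\}\ge1$.

## 3 Local Linear Protocols and Problem Formulation

The agents are

$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R .$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and $B\neq0$.

As in [1], a row vector $K$ is to be designed, and agent $i$ receives from each neighbor $j$ the signal

$$y_{ij}(t)=[1+\Delta_{ij}(t)]\,K[x_i(t)-x_j(t)].$$

**Assumption 2.** The variables $\Delta_{ij}(t)$ are independent over ordered pairs $(i,j)$ and times $t$. They have mean zero and variances $\sigma_{ij}^2\in(0,\infty)$.

We write $c_{ij}=1/\sigma_{ij}^2$ if $a_{ij}=1$, and $c_{ij}=0$ otherwise. A *local linear protocol* consists of $K$ and laws

$$u_i(t)=\sum_{j:\,a_{ij}=1}\ \sum_{\tau=0}^tf_{ij}(t,\tau)\,y_{ij}(\tau), \tag{4}$$

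with arbitrary deterministic real coefficients. The protocol is *static* if each $u_i(t)$ is a fixed linear combination of the current signals $y_{ij}(t)$. It achieves *mean square consensus* if $\mathbf E\|x_i(t)-x_j(t)\|^2\to0$ for all $i,j$ and all initial states.

Given the graph and the noises, $\mu^*$ is the supremum of the numbers $\mu$ with the following property: every pair $(A,B)$ satisfying Assumption 1 and $M(A)^2<\mu$ admits a local linear protocol achieving mean square consensus.

**Remark 1.** The protocol of [1] is $u_i=\alpha\sum_jy_{ij}$. The class (4) allows different linear filters of any order on different links, designed with full knowledge of the network. It gives the agents no absolute measurements and no messages other than the $y_{ij}$. Our bounds on $\mu^*$ remain valid if $K$ depends on the link and on time. Indeed, the upper bounds already follow from first-order agents, for which such gains can be absorbed in $f_{ij}$.

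## 4 Consensus Limits over Uncertain Communication Channels

We begin with two lemmas for the constructions and one for the converses. We use the following known fact ([14]; see also [1, Lemma 3]). Under Assumption 1, if $0<r<M(A)^{-2}$, there is $P>0$ with

$$P>A^TPA-(1-r)A^TPB(B^TPB)^{-1}B^TPA. \tag{5}$$

For such $r$ and $P$, let $K=-(B^TPB)^{-1}B^TPA$ and $V(x)=x^TPx$.

**Lemma 2.** *There is $\lambda<1$ such that, for any finite family of square integrable random vectors $\xi_m$ and scalars $u_m$,*

$$\sum_m\mathbf E(u_m-K\xi_m)^2\le r\sum_m\mathbf E(K\xi_m)^2
\ \Longrightarrow\
\sum_m\mathbf EV(A\xi_m+Bu_m)\le\lambda\sum_m\mathbf EV(\xi_m).$$

**Proof.** Let $F=A+BK$. Since $B^TPF=0$, we have $V(A\xi+Bu)=V(F\xi)+B^TPB\,(u-K\xi)^2$. Inequality (5) says that $V(F\xi)+rB^TPB\,(K\xi)^2\le\lambda V(\xi)$ for some $\lambda<1$. ∎

Call a nonempty set $S$ *settled* if its agents use static laws involving only links inside $S$, and reach mean square consensus among themselves.

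**Lemma 3.** *Let $K$ be as above, let $S$ be settled, and let $i\notin S$. Put $c=\sum_{j\in S}c_{ij}$. If $(1+c)^{-1}\le r$, then the law $u_i=(1+c)^{-1}\sum_{j\in S}c_{ij}y_{ij}$ makes $S\cup\{i\}$ settled.*

**Proof.** Fix $o\in S$ and put $\xi=x_i-x_o$. Then

$$\xi(t+1)=A\xi(t)+B\zeta(t)K\xi(t)+h(t),\qquad
\zeta(t)=\frac{\sum_{j\in S}c_{ij}[1+\Delta_{ij}(t)]}{1+c}.$$

The term $h(t)$ involves only relative states inside $S$, so it tends to zero in $L^2$. The variable $\zeta(t)$ is independent of $\xi(t)$, and $\mathbf E(\zeta(t)-1)^2=(1+c)^{-1}$. By Lemma 2 and the triangle inequality,

$$\sqrt{\mathbf EV(\xi(t+1))}\le\sqrt{\lambda\,\mathbf EV(\xi(t))}+o(1).$$

Hence $\xi(t)\to0$ in $L^2$. ∎

The next lemma applies to an arbitrary protocol (4), with an arbitrary $K$.

**Lemma 4.** *Suppose that $A$ has a real eigenvalue $a$ with $|a|\ge1$, and that a local linear protocol achieves mean square consensus. Let $\theta\in\mathbf R^N$ be a square integrable random vector independent of the noises. Then there are scalar processes $z_i(t)$ for which the quantities*

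$$R_{ij}(t)=\mathbf E[z_i(t)-z_j(t)]^2,\qquad \nu_{ij}(t)=\Delta_{ij}(t)[z_i(t)-z_j(t)],\qquad \tilde y_{ij}=z_i-z_j+\nu_{ij}$$

*have the following properties.*

1. *$z_i(t)-\theta_i\in\operatorname{span}\{\tilde y_{ij}(\tau):a_{ij}=1,\ \tau<t\}$.*
2. *The $\nu_{ij}(t)$ are orthogonal to each other and to all $\theta_m$, and $\mathbf E\nu_{ij}(t)^2=\sigma_{ij}^2R_{ij}(t)$.*
3. *$R_{ij}(t)=o(a^{-2t})$ for all $i,j$.*

**Proof.** Let $x^\circ$ be a real eigenvector for $a$. If $Kx^\circ=0$, initial states along $x^\circ$ produce no signals and no inputs, so consensus fails. We may therefore assume that $Kx^\circ=1$.

Take $x_i(0)=\theta_ix^\circ$ and $z_i(t)=a^{-t}Kx_i(t)$, so that $\tilde y_{ij}(t)=a^{-t}y_{ij}(t)$. Property 1 follows from (4), and property 2 from Assumption 2. For each noise realization the state is linear in $\theta$. Consensus for deterministic initial states therefore gives property 3. ∎

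### 4.1 Undirected Graphs

**Assumption 3.** The graph $\mathcal G$ is undirected and connected, and $\sigma_{ij}^2=\sigma^2$ on all links.

The following inequality will show that, to leading order, a clique gains nothing by moving toward an unequal or time-varying average of its states.

**Lemma 5.** *Let $q\ge2$, let $R_{ij}=R_{ji}>0$ for distinct $i,j\in\{1,\dots,q\}$, and let $p\in\mathbf R^q$ satisfy $\sum_ip_i=1$. Put $v_i=\sum_{k\ne i}p_k^2R_{ik}$. Then*

$$\sum_{i<j}\frac1{v_i+v_j}\le s_q\sum_{i<j}\frac1{R_{ij}}.$$

**Proof.** Let $d_i=p_i-1/q$ and $\Omega=\sum_id_i^2$. Then $\sum_id_i=0$ and $\sum_id_ip_i=\Omega$. For $j\neq i$ and $k\ne i$ define

$$\phi_{ijk}=\begin{cases}1-d_i+2d_j+d_k,&k\ne j,\\ 1+d_i+3d_j,&k=j.\end{cases}$$

For every pair $i\ne j$,

$$\sum_{k\ne i}\phi_{ijk}p_k+\sum_{k\ne j}\phi_{jik}p_k
=\sum_k(2+d_i+d_j+2d_k)p_k-p_i-p_j
=2\Big(1-\frac1q+\Omega\Big)=:Z.$$

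By the Cauchy–Schwarz inequality,

$$Z^2\le(v_i+v_j)\Big(\sum_{k\ne i}\frac{\phi_{ijk}^2}{R_{ik}}+\sum_{k\ne j}\frac{\phi_{jik}^2}{R_{jk}}\Big).$$

In particular $v_i+v_j>0$. Dividing by it and summing over pairs gives

$$Z^2\sum_{i<j}\frac1{v_i+v_j}\le\sum_{i<k}\frac{W_{ik}}{R_{ik}},\qquad
W_{ik}=\sum_{j\ne i}\phi_{ijk}^2+\sum_{j\ne k}\phi_{kji}^2 .$$

It remains to show that $W_{ik}\le s_qZ^2$. With $x=d_i+d_k$ and $y=d_k-d_i$,

$$\tfrac12W_{ik}=\sum_{j\ne i,k}(1+2d_j)^2+(1+2x)^2+(q-1)y^2=q-1+4\Omega+2x^2+(q-3)y^2 .$$

Since $x=-\sum_{j\ne i,k}d_j$, we have $x^2\le(q-2)[\Omega-(x^2+y^2)/2]$. Hence $2x^2+(q-3)y^2\le2(q-2)\Omega$, and

$$W_{ik}\le2(q-1)+4q\Omega\le s_qZ^2.\qquad∎$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\kappa=\kappa(\mathcal G)$.*

*(i) For every $\sigma>0$, a static protocol achieves mean square consensus if $M(A)^2<1+\kappa/\sigma^2$.*

*(ii) For every $\kappa'>\kappa$ there is $\sigma_0>0$, depending only on $\mathcal G$ and $\kappa'$, with the following property. If $\sigma<\sigma_0$ and $A$ has a real eigenvalue $a$ with $a^2\ge\kappa'/\sigma^2$, then no local linear protocol achieves mean square consensus.*

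*Consequently, $\lim_{\sigma\to0}\sigma^2\mu^*=\kappa$.*

**Proof of (i).** Take $r=(1+\kappa/\sigma^2)^{-1}$ in (5). Choose a clique $Q$ of size $q$ with $s_q\ge\kappa$ and $b(Q)\ge\kappa$. For $i\in Q$ let

$$u_i=\frac\alpha q\sum_{j\in Q\setminus\{i\}}y_{ij},\qquad\alpha=\frac{s_q}{s_q+\sigma^2}.$$

Then $u_i-u_l=\alpha K(x_i-x_l)+n_i-n_l$, where $n_i=\frac\alpha q\sum_{j\in Q\setminus\{i\}}\Delta_{ij}K(x_i-x_j)$. Summing over the pairs in $Q$ gives

$$\sum_{i<l}\mathbf E[u_i-u_l-K(x_i-x_l)]^2=\Big[(1-\alpha)^2+\frac{\alpha^2\sigma^2}{s_q}\Big]\sum_{i<l}\mathbf E[K(x_i-x_l)]^2 .$$

The bracket equals $(1+s_q/\sigma^2)^{-1}\le r$, so $Q$ is settled by Lemma 2. Since $b(Q)\ge\kappa$, Lemma 3 attaches the remaining agents one at a time.

**Proof of (ii).** Write $\varepsilon=\sigma^2$. If (ii) fails, there is a sequence of values $\varepsilon\to0$, all at most 1, each with a system and a protocol to which Lemma 4 applies. Take $\theta$ with mean zero and identity covariance. For each $\varepsilon$ in the sequence,

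$$R_{ij}(t)=o\big((\varepsilon/\kappa')^t\big)\qquad(t\to\infty). \tag{6}$$

The disagreements may have many different orders of magnitude. We will select a time and a scale, pass to the limit $\varepsilon\to0$, and show that the limiting process contracts too slowly.

Call a set $D$ *spreading* if $b(D)>\kappa$. The set $\mathcal V$ is spreading. A spreading set has at least two nodes, because $\kappa\ge1$. By the definition of $\kappa$,

$$s_{|Q|}\le\kappa\quad\text{for every spreading clique }Q. \tag{7}$$

*Step 1: Estimation bounds.* Let $\mathcal H_t$ be the span of all signals $\tilde y_{ij}(\tau)$ with $\tau<t$. By Lemma 4 and induction, it is also the span of the variables $\theta_i-\theta_j+\nu_{ij}(\tau)$ with $\tau<t$. The information form of linear least squares estimation gives

$$\operatorname{dist}^2(f^T\theta,\mathcal H_t)=f^TJ_t^{-1}f\qquad(f\perp\mathbf 1),$$

where

$$J_t=\sum_{i<j}\gamma_{ij}(t)e_{ij}e_{ij}^T,\qquad
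\gamma_{ij}(t)=\frac1N+\frac{2a_{ij}}\varepsilon\sum_{\tau<t}\frac1{R_{ij}(\tau)}.$$

Inverses and determinants of $J_t$ are taken on $\mathbf 1^\perp$, where $J_0$ is the identity.

Put $\rho_{ij}(t)=e_{ij}^TJ_t^{-1}e_{ij}$. Since $z_i(t)-\theta_i\in\mathcal H_t$, we have $R_{ij}(t)\ge\rho_{ij}(t)>0$ for $i\ne j$. This also shows inductively that $J_t$ is well defined. Moreover, $\gamma_{ij}(t)\le1/\rho_{ij}(t)$ and $e_{ij}e_{ij}^T\le\rho_{ij}(t)J_t$. It follows that

$$\varepsilon J_{t+1}\le[\varepsilon+N(N-1)]J_t\le N^2J_t. \tag{8}$$

By Lemma 4, there are numbers $w_{ij}$, depending on $t$ and $\varepsilon$, such that

$$z_i(t+1)\in z_i(t)-\sum_{j:\,a_{ij}=1}w_{ij}\tilde y_{ij}(t)+\mathcal H_t .$$

Complete them to a vector $w_i$ by setting $w_{ij}=0$ for the other $j\neq i$, and $w_{ii}=1-\sum_{j\ne i}w_{ij}$. Then

$$z_i(t+1)\in w_i^T\theta-\sum_{j:\,a_{ij}=1}w_{ij}\nu_{ij}(t)+\mathcal H_t .$$

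The noises at time $t$ are orthogonal to each other, to $\theta$ and to $\mathcal H_t$. Hence, for $i\ne l$,

$$R_{il}(t+1)\ge(w_i-w_l)^TJ_t^{-1}(w_i-w_l)+\varepsilon\sum_{j\ne i}w_{ij}^2R_{ij}(t)+\varepsilon\sum_{j\ne l}w_{lj}^2R_{lj}(t). \tag{9}$$

*Step 2: Choice of a starting time.* Define

$$\delta_t=\min_{D\text{ spreading}}\ \max_{i,j\in D}\rho_{ij}(t),\qquad g_t=(\det J_t)^{-1/(N-1)}.$$

Both numbers are positive and at most $\max_{i,j}R_{ij}(t)$. For $g_t$ this follows from the arithmetic–geometric mean inequality and $\operatorname{tr}J_t^{-1}=N^{-1}\sum_{i<j}\rho_{ij}(t)$.

Fix $\eta>0$ so small that $\kappa''=(\kappa')^{1+\eta}N^{-2\eta}>\kappa$. By (6), the sequence $\delta_tg_t^\eta(\kappa'/\varepsilon)^{(1+\eta)t}$ tends to zero. Let $t_0=t_0(\varepsilon)$ be a time at which it is largest. (This selection is in the spirit of Pliss's lemma in dynamics.) For $k\ge0$ set

$$\hat\delta_k=\frac{\delta_{t_0+k}}{\varepsilon^k\delta_{t_0}},\qquad\hat g_k=\frac{g_{t_0+k}}{\varepsilon^kg_{t_0}}.$$

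The choice of $t_0$ gives $\hat\delta_k\hat g_k^\eta\le(\kappa')^{-(1+\eta)k}$, and (8) gives $\hat\delta_k,\hat g_k\ge N^{-2k}$. Therefore

$$\hat\delta_k\le(\kappa'')^{-k},\qquad N^{-2k}\le\hat g_k\le N^{2k/\eta}. \tag{10}$$

From now on $t=t_0+k$. By (8), the eigenvalues of $\varepsilon J_t^{-1/2}J_{t+1}J_t^{-1/2}$ are at most $N^2$. Their product is $(\hat g_k/\hat g_{k+1})^{N-1}$, which is bounded below by (10). Thus there is $c_k>0$, independent of $\varepsilon$, with

$$c_kJ_t\le\varepsilon J_{t+1}\le N^2J_t. \tag{11}$$

For $\varepsilon\le c_k/2$ this implies $J_{t+1}\le2(J_{t+1}-J_t)$. Fix $i$ and consider the vector $f$ with entries $f_m=R_{im}(t)^{1/2}$. The triangle inequality in $L^2$ gives $(f_l-f_m)^2\le R_{lm}(t)$, so $f^TJ_{t+1}f\le2N^2/\varepsilon$. Hence

$$\rho_{ij}(t)\le R_{ij}(t)=(e_{ij}^Tf)^2\le\frac{2N^2}\varepsilon\,\rho_{ij}(t+1). \tag{12}$$

*Step 3: The limiting process.* Put

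$$\hat R_{ij}(k)=\frac{R_{ij}(t_0+k)}{\varepsilon^k\delta_{t_0}},\qquad
\hat\rho_{ij}(k)=\frac{\rho_{ij}(t_0+k)}{\varepsilon^k\delta_{t_0}}.$$

Along a diagonal subsequence of $\varepsilon\to0$, these converge for all $i,j,k$ to limits $\bar R_{ij}(k)$ and $\bar\rho_{ij}(k)$ in $[0,\infty]$. By (11) and (12), for a given pair $i,j$, the numbers $\bar R_{ij}(k)$ and $\bar\rho_{ij}(k)$, $k\ge0$, are all zero, all infinite, or all finite and positive.

The triangle inequality for $\bar R^{1/2}$ shows that $\bar R_{ij}=0$ and $\bar R_{ij}<\infty$ define equivalence relations. Call their classes *cells* and *blocks*, respectively. They do not depend on $k$, and each block is a union of cells.

By the normalization, every spreading set contains a pair with $\bar\rho_{ij}(0)\ge1$. Thus no cell is spreading.

On the other hand, (10) and (12) give, for each $k$, a spreading set $D$ with

$$\max_{i,j\in D}\bar R_{ij}(k)\le2N^2(\kappa'')^{-k-1}. \tag{13}$$

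There are finitely many sets, so we can fix one spreading set $D$ that satisfies (13) for infinitely many $k$. It lies in a single block $U$. Since $\kappa''>\kappa$, we obtain a contradiction once we find $c>0$ such that

$$\max_{i,j\in D}\bar R_{ij}(k)\ge c\,\kappa^{-k}\qquad\text{for all }k\ge1. \tag{14}$$

We use two consequences of (9). First, for $i\ne l$,

$$\hat R_{il}(k+1)\ge\sum_{j\ne i}w_{ij}^2\hat R_{ij}(k)+\sum_{j\ne l}w_{lj}^2\hat R_{lj}(k). \tag{15}$$

Second, let $i,l\in U$ and let $S$ be a cell. The Cauchy–Schwarz inequality and $\gamma_{jm}\le1/\rho_{jm}$ give, for fixed $k$ and $\varepsilon\to0$,

$$[w_i(S)-w_l(S)]^2\le R_{il}(t+1)\,\mathbf 1_S^TJ_t\mathbf 1_S
\le\varepsilon\hat R_{il}(k+1)\sum_{j\in S,\ m\notin S}\frac1{\hat\rho_{jm}(k)}\longrightarrow0. \tag{16}$$

*Step 4: The block $U$ contains a cell $S$ with at least two nodes.* Apply (15) to two nodes $i,i'$ of $S$. Its left side tends to zero, so $w_{ij}\to0$ for all $j\notin S$. Hence $w_i(S)\to1$. By (16), $w_l(S)\to1$ for every $l\in U$.

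The set $D$ is spreading and $S$ is not. By Lemma 1, some $l\in D\setminus S$ has at most $\kappa$ neighbors in $S$. For this node, $\sum_{j\in S}w_{lj}^2\ge w_l(S)^2/\kappa$. By the triangle inequality, $\bar R_{lj}(k)$ has the same value $X_k\in(0,\infty)$ for all $j\in S$. Now (15) yields

$$\bar R_{lm}(k+1)\ge X_k/\kappa\qquad\text{for every }m\ne l.$$

Taking $m\in S$ gives $X_k\ge X_0\kappa^{-k}$. Taking $m\in D\setminus\{l\}$ then gives (14).

*Step 5: All cells in $U$ are singletons.* Let $Q$ be the set of nodes of $U$ that are adjacent to every other node of $U$. Its nodes are pairwise adjacent, and it does not depend on $k$.

Fix $k$. By (15), the vectors $w_i$ with $i\in U$ are bounded as $\varepsilon\to0$, and their entries outside $U$ tend to zero. Pass to a further subsequence along which they converge. This does not change $\bar R$. By (16), they have a common limit $p$, whose entries sum to 1. Each $w_i$ is supported on $i$ and its neighbors, so $p$ is supported on $Q$. For distinct $i,l\in U$, (15) gives

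$$\bar R_{il}(k+1)\ge v_i+v_l,\qquad v_i=\sum_{j\in Q\setminus\{i\}}p_j^2\bar R_{ij}(k). \tag{17}$$

For a node $l\in U\setminus Q$, let $X_k=\min_{m\in U\setminus\{l\}}\bar R_{lm}(k)$. By (17) and the Cauchy–Schwarz inequality,

$$\frac1{X_{k+1}}\le\frac1{v_l}\le\sum_{j\in Q}\frac1{\bar R_{lj}(k)}. \tag{18}$$

Suppose first that $Q$ is not spreading. By Lemma 1, some $l\in D\setminus Q$ has at most $\kappa$ neighbors in $Q$. This node is adjacent to all of $Q$, so $|Q|\le\kappa$. Then (18) gives $X_{k+1}\ge X_k/\kappa$, and (14) follows.

Suppose next that $Q$ is spreading. By (7), $2\le s_{|Q|}\le\kappa$. Let $G_k$ be the sum of $1/\bar R_{ij}(k)$ over the pairs in $Q$. Lemma 5 and (17) give $G_{k+1}\le\kappa G_k$, so

$$\bar R_{ij}(k)\ge\frac1{G_0\kappa^k}\qquad\text{for distinct }i,j\in Q.$$

If $D\subseteq Q$, this is (14). Otherwise take $l\in D\setminus Q$. By the triangle inequality, at most one $j\in Q$ has $\bar R_{lj}(k)<1/(4G_0\kappa^k)$. Hence (18) gives

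$$\frac1{X_{k+1}}\le\frac1{X_k}+4|Q|G_0\kappa^k .$$

Since $\kappa\ge2$, we get $1/X_k=O(\kappa^k)$, and (14) follows again. This proves (ii).

Finally, (i) gives $\mu^*\ge1+\kappa/\sigma^2$. Part (ii), applied to first-order agents, gives $\limsup_{\sigma\to0}\sigma^2\mu^*\le\kappa$. ∎

**Remark 2.** On the complete graph, (1) with the best $\alpha$ reads $M(A)^2<1+N/(2\sigma^2)$, while $\kappa=s_N$. Its leading coefficient can therefore be improved by the factor $N/(N-1)$ and by no more. On every other connected graph $\lambda_2<\lambda_N$, and (1) requires $M(A)<(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$ however small the noise is. By contrast, $\mu^*$ grows like $\kappa/\sigma^2$.

**Corollary 1.** *For connected undirected graphs, the limit $\kappa$ has the following properties.*

*(a) If $\mathcal G$ is triangle-free and $N\ge3$, then $\kappa(\mathcal G)=1$.*

*(b) For each even $N\ge6$ there are two graphs on $N$ nodes with $\lambda_2=N/2$, $\lambda_N=N$, and node and edge connectivity $N/2$, of which one has $\kappa=1$ and the other has $\kappa>N/4$.*

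*(c) For each fixed $\eta\in(0,1)$, it is NP-hard to approximate $\kappa(\mathcal G)$ within a factor $N^{1-\eta}$.*

**Proof.** In (a), every clique $Q$ in (2) is an edge, and no other node is adjacent to both of its ends. Hence $b(Q)=1$.

For (b) and (c), let $H$ be a graph with $m\ge3$ nodes and clique number $\omega$. Form $\mathcal G_H$ by adding $m$ pairwise nonadjacent nodes, each joined to all nodes of $H$. Its Laplacian eigenvalues are $0$, $2m$, the value $m$ repeated $m-1$ times, and the numbers $m+\lambda_i(H)\in[m,2m]$ for $i=2,\dots,m$. It contains $K_{m,m}$ as a spanning subgraph and has a node of degree $m$, so both connectivities equal $m$.

A largest clique $Q$ of $\mathcal G_H$ has $\omega+1$ nodes. Growing $Q$ first by the added nodes and then by the rest of $H$ shows that $b(Q)\ge\omega$. For $\omega\ge3$ we have $s_{\omega+1}\le\omega$, and so

$$\kappa(\mathcal G_H)=\frac{(\omega+1)^2}{2\omega}\in\Big(\frac\omega2,\ \omega\Big].$$

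For (b), take $H$ edgeless and use (a), and then take $H$ complete. For (c), recall that approximating the clique number of an $m$-node graph within $m^{1-\eta}$ is NP-hard for every $\eta>0$ [15]. Adding a disjoint triangle to $H$ ensures $\omega\ge3$, and constant factors are absorbed by changing $\eta$. ∎

### 4.2 Leader-follower Graphs

We now allow directed links and unequal variances.

**Assumption 4.** Agent 1, the leader, has no neighbors, and every other agent can be reached from it along directed links.

Let $\bar d$ be the largest number of followers among the neighbors of one agent, and let

$$\beta=\min_{\emptyset\ne T\subseteq\mathcal V\setminus\{1\}}\ \max_{i\in T}\ \sum_{j\notin T}c_{ij}>0. \tag{19}$$

This is $b(\{1\})$ with the weights $c_{ij}$ in place of $a_{ij}$.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold. A static protocol achieves mean square consensus if $M(A)^2<1+\beta$. No local linear protocol does so if $A$ has a real eigenvalue $a$ with $a^2>1+\beta+2\bar d$. Consequently,*

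$$1+\beta\le\mu^*\le1+\beta+2\bar d .$$

**Proof.** The set $\{1\}$ is settled. The first claim follows by repeated use of Lemma 3 with $r=(1+\beta)^{-1}$.

For the converse, suppose that a protocol achieves consensus, and let $T$ attain the minimum in (19). Apply Lemma 4 with $\theta=\vartheta\mathbf 1_T$, where $\mathbf E\vartheta^2=1$. Call a link $(i,j)$ a *cut link* if its receiver $i$ lies in $T$ and $j\notin T$. Let $\mathcal Z$ be the span of the noises $\nu_{ij}(\tau)$ of all other links, at all times. Let $\ell(i,m)\in\{0,1,\dots,\infty\}$ be the least number of links needed to carry a signal from $i$ to $m$.

**Claim 1.** *There are numbers $h_m(t)$, with $h_m(t)=1$ for $m\in T$, such that $z_m(t)\in h_m(t)\vartheta+\mathcal F_m(t)$. Here*

$$\mathcal F_m(t)=\mathcal Z+\operatorname{span}\{\psi_{ij}(\tau):(i,j)\text{ a cut link},\ 0\le\tau<t-\ell(i,m)\}$$

*and $\psi_{ij}(\tau)=[1-h_j(\tau)]\vartheta+\nu_{ij}(\tau)$.*

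The claim holds at time 0. Assume it up to time $t$. Let $j$ be a neighbor of $m$, and let $\tau\le t$. Since $\ell(i,m)\le\ell(i,j)+1$, both $\mathcal F_m(\tau)$ and $\mathcal F_j(\tau)$ lie in $\mathcal F_m(t+1)$. Modulo this space, the signal $\tilde y_{mj}(\tau)$ equals

- zero, if $m,j\in T$;
- $\psi_{mj}(\tau)$, which itself lies in $\mathcal F_m(t+1)$, if $(m,j)$ is a cut link;
- a multiple of $\vartheta$, if $m\notin T$.

Property 1 of Lemma 4 now gives the claim at time $t+1$.

For a cut link put

$$\pi_{ij}(\tau)=\frac{[1-h_j(\tau)]^2}{\mathbf E\nu_{ij}(\tau)^2}=\frac{c_{ij}[1-h_j(\tau)]^2}{R_{ij}(\tau)},$$

with the value 0 if $h_j(\tau)=1$. Put $\pi_i=\sum_{j\notin T}\pi_{ij}$, summed over the cut links of $i$. By orthogonality, the squared distance from $\vartheta$ to the span of $\mathcal Z$ and finitely many $\psi_{ij}(\tau)$ is $(1+\sum\pi_{ij}(\tau))^{-1}$, with the sum over the same indices.

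For a cut link $(m,j)$, Claim 1 gives

$$z_m(t)-z_j(t)\in[1-h_j(t)]\vartheta+\mathcal F_m(t)+\mathcal F_j(t).$$

Writing $\ell_i=\min\{\ell(i,m),\ell(i,j)\}$, we obtain

$$\pi_{mj}(t)\le c_{mj}\Big[1+\sum_{i\in T}\ \sum_{0\le\tau<t-\ell_i}\pi_i(\tau)\Big]. \tag{20}$$

In particular, all these quantities are finite, by induction on $t$.

Fix $\mu>1+\beta+2\bar d$. At most $\bar d^{\,k}$ followers lie at distance $k$ from a given receiving node. Since $j\notin T$,

$$\sum_{i\in T}\mu^{-\ell_i}\le1+2\sum_{k\ge1}(\bar d/\mu)^k=1+\frac{2\bar d}{\mu-\bar d}\le1+\frac{2\bar d}\beta .$$

Let $\chi=(\beta+2\bar d)/(\mu-1)<1$ and $C=\beta/(1-\chi)$. Suppose that $\pi_i(\tau)\le C\mu^\tau$ for all $i\in T$ and $\tau<t$. Summing (20) over $j$ and using $\sum_{j\notin T}c_{mj}\le\beta$ gives

$$\pi_m(t)\le\beta+\chi C\mu^t\le C\mu^t .$$

By induction this bound holds at all times.

The leader has $z_1(t)=0$. Hence, for $m\in T$,

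$$R_{m1}(t)\ge\operatorname{dist}^2(\vartheta,\mathcal F_m(t))\ge\Big(1+\frac{NC\mu^t}{\mu-1}\Big)^{-1}.$$

Property 3 of Lemma 4 forces $a^2\le\mu$. Letting $\mu$ decrease to $1+\beta+2\bar d$ completes the proof. ∎

**Remark 3.** Formula (19) takes the maximum over the agents in $T$, whereas a cut capacity would take their sum. The reason is visible in (20): information gathered by another agent arrives late, and is discounted by a factor $\mu$ for each step of delay. Unlike $\kappa$, the number $\beta$ is easy to compute. Start from the leader, repeatedly add the agent with the largest total weight from those already added, and record the smallest weight encountered.

## 5 Consensus Limits via Uncertain Input Channels

Li and Chen also consider exact relative measurements and noisy inputs,

$$x_i(t+1)=Ax_i(t)+B[1+\tilde\Delta_i(t)]u_i(t).$$

For comparison, we record an elementary bound showing that the graph has little effect in this model when the variances are equal.

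**Proposition 1.** *Let $\mathcal G$ be undirected and connected. Let the $\tilde\Delta_i(t)$ be independent, with mean zero and variance $\varrho^2>0$. Under Assumption 1, a static protocol achieves mean square consensus if $M(A)^2<1+1/\varrho^2$. For first-order agents with $A=a$ and $B=1$, no causal law, even a nonlinear and centralized one, does so if*

$$a^2\ge1+\frac N{(N-1)\varrho^2}.$$

**Proof.** Give the root of a spanning tree zero input, and let every other agent use only its parent. The input noise then acts as the noise of that single link, and Lemma 3 gives the first claim.

For the second, let $\Pi=I-\mathbf 1\mathbf 1^T/N$, $\xi=\Pi x$ and $\gamma=\varrho^2(N-1)/N$. Given the past, the expectation of $\|\xi(t+1)\|^2$ is

$$\|a\xi(t)+\Pi u(t)\|^2+\gamma\|u(t)\|^2\ge\frac{a^2\gamma}{1+\gamma}\|\xi(t)\|^2\ge\|\xi(t)\|^2.\qquad∎$$

**Remark 4.** Theorem 3 in the March 2017 version of [1] prints its noise term as $\alpha^2\varrho^2\lambda_i$. On complete graphs this would allow $M(A)^2<1+N/\varrho^2$, which Proposition 1 excludes for $N\ge3$. The estimate in the proof of that theorem gives $\alpha^2\varrho^2\lambda_i^2$, and with this term there is no conflict.

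## 6 Examples

**Example 1.** The simulation in [1] uses a cycle of six agents with $\sigma^2=1.5$. Here $\lambda_2=1$ and $\lambda_N=4$, and (1) with the best value $\alpha=1/4$ allows $M(A)^2<4/3$. Theorem 1(i) allows $M(A)^2<5/3$. As $\sigma\to0$, the range allowed by (1) stays below $25/9$, while $\mu^*=(1+o(1))/\sigma^2$.

**Example 2.** Place $N\ge3m+1$ agents on a ring, with $m\ge3$, and join each to the $m$ nearest agents on either side. The largest cliques have $m+1$ nodes. Starting from $m+1$ consecutive nodes and proceeding around the ring shows that $b(Q)\ge m$. Hence $\kappa=(m+1)^2/(2m)$ for every such $N$, although $\lambda_2/\lambda_N\to0$ as $N\to\infty$. A triangle-free expander of the same degree has $\kappa=1$.

**Example 3.** The additive term in Theorem 2 has the right order. Let $m\ge2$ followers each hear the leader with variance $1/c$, and let them all hear one another. Then $\beta=c$ and $\bar d=m-1$. Use the static law

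$$u_i=w\,y_{i1}+\frac{1-w}m\sum_{j\ne1,i}y_{ij},\qquad w=1-\frac mc .$$

Put $\xi_i=x_i-x_1$, and let bars denote averages over the followers. Suppose first that the links between followers are noiseless. Then

$$u_i-K\xi_i=-(1-w)K\bar\xi+w\Delta_{i1}K\xi_i,$$

and therefore

$$\begin{bmatrix}\mathbf E(\bar u-K\bar\xi)^2\\ \frac1m\sum_i\mathbf E(u_i-K\xi_i)^2\end{bmatrix}
=\begin{bmatrix}(1-w)^2&w^2/(mc)\\(1-w)^2&w^2/c\end{bmatrix}
\begin{bmatrix}\mathbf E(K\bar\xi)^2\\ \frac1m\sum_i\mathbf E(K\xi_i)^2\end{bmatrix}.$$

For fixed $m$ and $c\to\infty$, the Perron root of this matrix is $1/c-m/c^2+O(c^{-3})$. Weight the two rows by the left Perron vector and apply Lemma 2. Consensus follows whenever $M(A)^2$ is below the reciprocal of this root.

Small positive variances on the links between followers increase the resulting factor $r$ by an arbitrarily small amount. When those variances are small enough,

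$$\mu^*\ge c+m-O(1/c)=1+\beta+\bar d-O(1/c).$$

Thus the coefficient 2 of $\bar d$ in Theorem 2 cannot be replaced by a number below 1.

## 7 Conclusions

We have studied how far conditions of the form $M(A)^2<\mu$ can be improved by local linear protocols over links with independent multiplicative noises. On a fixed connected undirected graph with equal variances, the best bound is $(\kappa+o(1))/\sigma^2$ as $\sigma\to0$. One averaging clique followed by an acyclic cascade attains it, so memory and gain scheduling give no gain at leading order. On leader-follower digraphs, the best bound lies between $1+\beta$ and $1+\beta+2\bar d$ at every noise level.

Three questions remain open here. Theorem 1 gives neither a rate for its limit nor the value of $\mu^*$ at a fixed $\sigma$. Our converses use one real eigenvalue, so a particular agent with several unstable modes may tolerate a larger Mahler measure. Finally, nonlinear laws can beat linear ones even on one link [9], and Theorems 1 and 2 do not bound them.

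## References

[1] Z. Li and J. Chen. Robust consensus for multi-agent systems communicating over stochastic uncertain networks. arXiv:1703.09877, March 2017.

[2] K. You and L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. *IEEE Transactions on Automatic Control*, 56, 2011.

[3] N. Elia. Remote stabilization over fading channels. *Systems & Control Letters*, 54, 2005.

[4] L. Xu, N. Xiao and L. Xie. Consensusability of discrete-time linear multi-agent systems over analog fading networks. *Automatica*, 71, 2016.

[5] L. Xu, J. Zheng, N. Xiao and L. Xie. Mean square consensus of multi-agent systems over fading networks with directed graphs. *Automatica*, 95, 2018.

[6] L. Xu, Y. Mo and L. Xie. Distributed consensus over Markovian packet loss channels. arXiv:1810.03314, 2018.

[7] J. Chen, Y. Ding, H. Peng, T. Qi and J. Chen. Mean-square stability and stabilizability analyses of LTI systems under spatially correlated multiplicative perturbations. arXiv:2112.05363, 2021.

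[8] T. Li, F. Wu and J.-F. Zhang. Multi-agent consensus with relative-state-dependent measurement noises. *IEEE Transactions on Automatic Control*, 59, 2014.

[9] J. Ding, Y. Peres, G. Ranade and A. Zhai. When multiplicative noise stymies control. arXiv:1612.03239, 2016.

[10] J. Chalupa, P. L. Leath and G. R. Reich. Bootstrap percolation on a Bethe lattice. *Journal of Physics C*, 12, 1979.

[11] A. Mitra and S. Sundaram. Byzantine-resilient distributed observers for LTI systems. *Automatica*, 108, 2019.

[12] J. Aspnes et al. A theory of network localization. *IEEE Transactions on Mobile Computing*, 5, 2006.

[13] P. Barooah and J. P. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 27, 2007.

[14] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry. Foundations of control and estimation over lossy networks. *Proceedings of the IEEE*, 95, 2007.

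[15] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
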